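# Path Length of Average-Reward Q-Learning: From Discounted Values to Optimal Revision Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward Q-learning estimates the optimal gain by following the normalized optimal discounted value as the discount factor tends to one. Existing guarantees describe the end of this path, once the horizon exceeds the bias span. We ask how long the whole path can be. For every Markov decision process (MDP) with $S\ge2$ states and rewards in $[0,1]$, we prove that the value of each state has total variation at most $2S-3$, whatever the actions and transition probabilities. The constant is exact. For transition kernels of rank $d$, the bound is $2d+O(\log d)$.

As a consequence, single-agent and federated Q-learning converge in every finite MDP while moving their estimate by at most $2S-3+\zeta$ with high probability, for any chosen $\zeta>0$. No consistent learner, model-based or model-free, can guarantee less than $2S-3$. Finally, for large action sets, reaching accuracy $\varepsilon$ takes $\Theta(S/\varepsilon)$ revisions of a value estimate and $\Theta(S^2\log A/\varepsilon)$ switches of a policy, over an infinite run.

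## 1 Introduction

A simple way to learn the optimal average reward $J^\star$ is to run Q-learning with rewards scaled by $1-\gamma$ and let the discount factor $\gamma$ increase to one (Jin et al., 2024). Jiao et al. (2026) analyze this method in weakly communicating MDPs with optimal bias $h^\star$. They show that $M$ agents reach accuracy $\varepsilon$ with $\widetilde O(SA\|h^\star\|_{\mathsf{sp}}^3/(M\varepsilon^3))$ samples each.

The method reports an estimate at all times, but this guarantee is informative only after the horizon $1/(1-\gamma)$ has passed the span. The span is unknown and can be arbitrarily large. In general MDPs no uniform rate is possible at all, since a transition too rare to have been observed can change the gain from $1$ to $0$. In the meantime the estimate follows the curve $\gamma\mapsto V^\star_\gamma$. This curve can appear to settle, move to a different value, and appear to settle again.

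*How often can this happen, and could another learner be steadier?* The curve is the upper envelope of $A^S$ rational functions, and different policies can act on unrelated time scales. One might therefore expect the answer to grow with the number of policies. We show that it does not depend on the number of actions at all.

### 1.1 Our contribution

- **The exact length of the value path.** Each coordinate of $\gamma\mapsto V^\star_\gamma$ has total variation at most $2S-3$, which is sharp. The worst-case length of the whole vector in the sup norm is $\Theta(S^2)$. Bounds of the same orders hold with the rank of the kernel in place of $S$. The key fact is that *the state whose value is falling fastest is always at its lowest value so far*.

- **A span-free comparison of horizons.** The two parameter groups of Jiao et al. (2026) follow discounted and finite-horizon values, respectively. At each state, the gaps between these values at horizons $n=1,2,\dots$, weighted by $1/n$, sum to at most $2S+2$.

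- **Q-learning is the steadiest consistent learner.** With one schedule, federated Q-learning converges in every finite MDP and has path length at most $2S-3+\zeta$. It keeps the $\varepsilon^{-3}$ sample bound and the $\varepsilon^{-1}$ communication bound in weakly communicating MDPs. Every consistent learner can be forced to travel $2S-3-\zeta$.

- **Policies need more revisions than values.** For large action sets, the optimal numbers of value revisions and policy switches are $\Theta(S/\varepsilon)$ and $\Theta(S^2\log A/\varepsilon)$. No logarithmic factors are hidden.

### 1.2 Related work

**Average-reward reinforcement learning.** Finite-sample guarantees depend on a quantity such as the bias span, a transient time or an averaging time (Zurek and Chen, 2024, 2026; Lee et al., 2025; Chen et al., 2026). Yu and Heidt (2026) give asymptotic guarantees for multichain MDPs. Our bounds on movement involve no such quantity.

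**Dependence on the discount factor.** The value is piecewise rational in $\gamma$ (Blackwell, 1962). Each policy contributes a $[0,1]$-valued function of degree at most $S$, so a coordinate has variation at most $SA^S$. We know of no earlier bound that is polynomial in $S$ and uniform over kernels. Recent work studies Lipschitz continuity in $\gamma$ (Feinberg and He, 2026) and the Blackwell threshold (Allamigeon et al., 2026).

Bounded variation is the condition behind the uniform value theorem of Mertens and Neyman (1981). For MDPs with finitely many states and arbitrary action sets, Renault (2011) proves that the uniform value exists, so the discounted values converge. Theorem 1 strengthens this convergence to a sharp variation bound. There is no analogue for two players, because the values of a four-state game with compact action sets can diverge (Vigeral, 2013).

**Tauberian theorems.** Lehrer and Sorin (1992) show that discounted values converge uniformly if and only if finite-horizon values do. Neyman (2003) bounds their gap by sup-norm increments of the discounted value. Our proof of Theorem 2 begins with a one-sided form of his recursion.

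**Mind changes and switching cost.** Counting revisions is classical in inductive inference (Case and Smith, 1983), as is forcing them with nested alternatives (Kelly, 2007). Switching bounds in episodic reinforcement learning accompany regret guarantees and grow with the length of the run (Qiao et al., 2022). Our policy learner combines randomized halving (see Maass, 1991) with Renault's (2011) idea of first reaching a good state and then sustaining its reward.

| Quantity | From earlier results | Our upper bound | Our lower bound |
|---|---|---|---|
| Length of one coordinate of $V^\star_\gamma$ | $SA^S$ | $2S-3$ | $2S-3-\zeta$ |
| Sup-norm length of $V^\star_\gamma$ | $S^2A^S$ | $S^2-1$ | $\binom S2-\zeta$ |
| Weighted gap to finite-horizon values | $O(S^2A^S)$ | $2S+2$ | $\Omega(S)$ |
| Length of the best learner's estimate | – | $2S-3+\zeta$ | $2S-3-\zeta$ |
| Value revisions per state | – | $4S/\varepsilon$ | $\Omega(S/\varepsilon)$ |
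| Policy switches | – | $O(S^2\log A/\varepsilon)$ | $\Omega(S^2\log A/\varepsilon)$ |

*Table 1: Worst-case bounds over finite MDPs. Here $\zeta>0$ is arbitrary. The theorems state how many actions each lower bound uses.*

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u^+=\max\{u,0\}$. Vector inequalities are entrywise. For a scalar- or vector-valued function $u$ on an ordered set, define
$$
\mathsf{Len}(u)=\sup_{t_0<\dots<t_n}\ \sum_{i=1}^n\|u_{t_i}-u_{t_{i-1}}\|_\infty .
$$

## 2 Problem Formulation

### 2.1 Average-reward and discounted MDPs

An MDP has $S\ge2$ states, $A$ actions, a kernel $P$ and rewards $r(s,a)\in[0,1]$. We make no communication assumption. For a possibly history-dependent policy $\pi$, let
$$
U_n^\pi(s)=\frac1n\,\mathbb E_s^\pi\sum_{t<n}r(s_t,a_t),\qquad
V_\gamma^\pi(s)=(1-\gamma)\,\mathbb E_s^\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad
J^\pi=\liminf_n U_n^\pi .
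$$
A star denotes the supremum over policies, and $Q^\star_\gamma=(1-\gamma)r+\gamma PV^\star_\gamma$. We use the following standard facts (Puterman, 1994).

- The discounted and average-reward criteria each have a stationary deterministic policy that is optimal at all states.
- $V^\star_\gamma\to J^\star$ as $\gamma\to1$.
- In a weakly communicating MDP, $J^\star$ is constant and $J^\star+h^\star=\max_a\{r+Ph^\star\}$.

**Effective number of states.** Define
$$
\bar p(s')=\max_{s,a}P(s'|s,a),\qquad \kappa=\sum_{s'}\bar p(s'),\qquad \Lambda=\kappa+2\log(\kappa+2)+2 .
$$
The quantity $\kappa$ is known as pushforward coverability (Amortila et al., 2024). It satisfies $\kappa\le\operatorname{rank}(P)\le S$; see Appendix A.

### 2.2 Learners

A learner knows $S$, $A$ and $r$. At each time $t$, each of its $M\ge1$ agents draws an independent next state for every state-action pair. The learner then reports a vector $\widehat J_t$ or a policy $\pi_t$, and it may randomize.

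A value learner is *consistent* if $\widehat J_t\to J^\star$ in probability in every MDP. A learner is *$(\varepsilon,\delta)$-correct* if, in every MDP, with probability at least $1-\delta$, all sufficiently late reports satisfy $\|\widehat J_t-J^\star\|_\infty\le\varepsilon$, or $J^{\pi_t}\ge J^\star-\varepsilon$ in the case of policies. A *revision*, or *switch*, is a time at which the report changes.

## 3 The Path of Discounted Values

We first study the deterministic curve that Q-learning follows.

### 3.1 Analysis: path length

Lengths in this section are taken over $\gamma\in[0,1)$.

**Theorem 1.** *For every finite MDP and every state $x$,*
$$
\mathsf{Len}(V^\star(x))\le\min\{2S-3,\ 2\Lambda+1\},\qquad
\mathsf{Len}(V^\star)\le\min\{S^2-1,\ \kappa(2\Lambda+1)+1\}.
$$
*For every $\zeta>0$, some MDP with two actions has $\mathsf{Len}(V^\star(x))\ge2S-3-\zeta$ at some state $x$, and some MDP with $S$ actions has $\mathsf{Len}(V^\star)\ge\binom S2-\zeta$. Both can be chosen with all transition probabilities positive.*

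The upper bounds are proved in Appendix B.1 and the lower bounds in Appendix D. Since $\kappa\le S$, the leading term $2\kappa$ and the order $\kappa^2$ are also sharp. Differentiating the definition of $Q^\star_\gamma$ shows that it obeys the same bounds increased by one.

**Large state and action spaces.** For a kernel of rank $d$, as in a linear MDP, each coordinate has length at most $2d+O(\log d)$, regardless of $S$ and $A$.

The upper bounds also hold for arbitrary action sets, with suprema in place of maxima. Given finitely many discount factors, keep finitely many actions that nearly attain the suprema in their Bellman equations. This changes those values arbitrarily little and does not increase $\kappa$.

**The relevant regime.** Lemma 1 below implies that the length up to horizon $n$ is at most $\log n$. Theorem 1 says that this growth must stop, even if the MDP has arbitrarily many time scales. The extremal examples necessarily involve horizons exponential in $S$.

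### 3.2 Analysis: discounted versus finite horizons

The first parameter group of Jiao et al. (2026) follows $V^\star_\gamma$. Their second group performs one approximate Bellman update per epoch, with $\gamma_k=k/(k+1)$. With exact updates it would return $\frac k{k+1}U^\star_k$. The next result compares these two targets.

**Theorem 2.** *For every finite MDP and every state $x$,*
$$
\sum_{n\ge1}\frac1n\,\bigl|U^\star_n(x)-V^\star_{1-1/n}(x)\bigr|\le\min\{2S+2,\ 2\Lambda+4\}.
$$

The proof is in Appendix B.2. Thus the two targets differ at $x$ by more than $\varepsilon$ only on a set of horizons of logarithmic measure $O(\kappa/\varepsilon)$.

The order $S$ cannot be improved. Take a chain $1\to2\to\dots\to S$ with rewards alternating between $1$ and $0$, which advances from $i$ with probability $q^i$ and otherwise stays. For $n=u/q^i$ with $u\in[1,2]$, the gap at state $1$ tends to $(1-e^{-u})/u-1/(1+u)>0$ as $q\to0$. Each $i<S$ therefore contributes a constant.

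## 4 Federated Q-Learning in Arbitrary MDPs

### 4.1 Algorithm

We use the federated iteration of Jiao et al. (2026), with a new schedule that makes the epoch errors summable. The single-agent case is $M=1$. Fix $\zeta,\delta\in(0,1)$, and for $k\ge1$ set
$$
n_k=2^k,\qquad \gamma_k=1-\frac1{n_k},\qquad \zeta_k=\frac{\zeta}{4k(k+1)},\qquad \delta_k=\frac{\delta}{k(k+1)},
$$
$$
C_k=\Bigl\lceil n_k\log\frac{n_k}{\zeta_k}\Bigr\rceil,\qquad
b_k=\Bigl\lceil\frac{n_k^2}{2M\zeta_k^2}\log\frac{2SAC_k}{\delta_k}\Bigr\rceil .
$$

**Algorithm 1.** Start from the global table $Q=Q_0=r$. In epoch $k$, repeat the following two steps $C_k$ times.

1. *Local updates.* Let $V(s)=\max_aQ(s,a)$. Each agent $m$ sets $Q^m=Q$. Then, for $i=1,\dots,b_k$ and every $(s,a)$, it draws $s'\sim P(\cdot|s,a)$ and sets
$$
Q^m(s,a)\leftarrow\Bigl(1-\frac1i\Bigr)Q^m(s,a)+\frac1i\bigl((1-\gamma_k)r(s,a)+\gamma_kV(s')\bigr).
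$$
2. *Global aggregation.* The server sets $Q\leftarrow\frac1M\sum_mQ^m$.

Let $Q_k$ be the table after epoch $k$, and let $V_k(s)=\max_aQ_k(s,a)$. The learner reports the most recent $V_k$.

### 4.2 Analysis: optimal value estimation

**Theorem 3.** *In every finite MDP, $V_k\to J^\star$ almost surely. With probability at least $1-\delta$, for all states $x$,*
$$
\sum_{k\ge1}|V_k(x)-V_{k-1}(x)|\le\mathsf{Len}(V^\star(x))+\zeta\le2S-3+\zeta,
$$
*and $\sum_{k\ge1}\|V_k-V_{k-1}\|_\infty\le\mathsf{Len}(V^\star)+\zeta$.*

*Suppose also that the MDP is weakly communicating, and let $H=1+\|h^\star\|_{\mathsf{sp}}$. On the same event, $\|Q_k-J^\star\|_\infty\le2H/n_k$ for all $k\ge1$. Accuracy $\varepsilon\in(0,1]$ is therefore reached with $\widetilde O(H/\varepsilon)$ communication rounds and*
$$
\widetilde O\Bigl(\frac{SAH^3}{M\zeta^2\varepsilon^3}+\frac{SAH}{\varepsilon}\Bigr)
$$
*samples per agent.*

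The proof is in Appendix C. The last term accounts for drawing at least one sample per pair in each round. The next theorem shows that no other method has a smaller worst-case length.

**Theorem 4.**

*(a) For every consistent learner and every $\zeta>0$, there are an MDP with two actions and a state $x$ for which $\mathsf{Len}(\widehat J(x))\ge2S-3-\zeta$ with probability at least $1-\zeta$. With $S$ actions, the same holds for the event $\mathsf{Len}(\widehat J)\ge\binom S2-\zeta$. Both MDPs can be chosen with all transition probabilities positive.*

*(b) Let $\varepsilon\le1/3$, $\delta\le1/4$ and $A\ge1/\varepsilon$. Every $(\varepsilon,\delta)$-correct value learner revises some coordinate $\Omega(S/\varepsilon)$ times in expectation in some MDP.*

The proof is in Appendix D.

**Optimal number of revisions.** Run Algorithm 1, but announce $V_k(x)$ only when it differs from the last announced value at $x$ by more than $\varepsilon/2$. Each revision uses up more than $\varepsilon/2$ of path length. A cap of $4S/\varepsilon$ revisions per coordinate is therefore never exceeded on the event of Theorem 3. The capped learner is $(\varepsilon,\delta)$-correct and matches Theorem 4(b).

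**Comparison with the plug-in estimate.** The optimal gain of the empirical MDP satisfies no bound in terms of $S$ alone. Take three states, two of them absorbing with rewards $0$ and $1$. At the third, action $a$ pays nothing and exits with probability $q_a$, equally to either absorbing state.

Suppose $q_1\gg q_2\gg\cdots$. The first observed exit of each action then sends the plug-in gain to $1$ with probability $1/2$. With high probability the estimate returns near $1/2$ before the next action's first exit. This gives $\Omega(A)$ large swings, while Algorithm 1 travels at most $3+\zeta$.

### 4.3 Analysis: optimal policy learning

A policy can become bad while the optimal value stays the same. The next theorem determines the resulting cost.

**Theorem 5.** *For $A\ge2$ and $\varepsilon,\delta\in(0,1)$, some $(\varepsilon,\delta)$-correct policy learner makes*
$$
O\bigl(S^2\log A/\varepsilon\bigr)
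$$
*switches in expectation over its entire run, in every MDP. If $S\ge4$, $\varepsilon\le1/8$, $\delta\le1/4$ and $A\ge(S/\varepsilon)^2$, then every $(\varepsilon,\delta)$-correct policy learner makes $\Omega(S^2\log A/\varepsilon)$ switches in expectation in some MDP.*

The proof is in Appendix E. The lower bound allows randomized, history-dependent policies, and it needs correctness at only one initial state. The upper bound is information-theoretic: its learner estimates the model, enumerates stationary policies, and reports policies with finite memory. We do not claim it for the greedy policy of Algorithm 1.

## 5 Conclusion

The time that average-reward Q-learning needs to converge cannot be bounded in terms of the number of states, but the distance it travels can. That distance is $2S-3$ per coordinate in the worst case, up to an arbitrarily small excess, and no consistent learner travels less. It remains open whether an efficient model-free method attains the optimal number of policy switches.

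## A Preliminaries

**Change of variable.** Put $\tau=\gamma/(1-\gamma)$. Write $v_\tau=V^\star_\gamma$ and $v^\pi_\tau=V^\pi_\gamma$, and let a dot denote the derivative in $\tau$. For a stationary deterministic policy $\pi$, set
$$
L=P^\pi-I,\qquad R_\tau=(I-\tau L)^{-1}=(1-\gamma)\sum_{t\ge0}\gamma^t(P^\pi)^t .
$$
The matrix $R_\tau$ is stochastic, $v^\pi_\tau=R_\tau r^\pi$, and $\tau R_\tau L=R_\tau-I$.

The finitely many functions $v^\pi_\tau(s)$ are rational in $\tau$. Hence all but finitely many $\tau>0$ have a neighborhood on which a single policy is optimal. We call these points *regular*. The curve $v$ is continuous and piecewise smooth, so its length is the integral of its speed.

**Lemma 1.** *For every stationary deterministic $\pi$ and all $\sigma,\tau>0$,*
$$
v^\pi_\sigma=v^\pi_\tau+(\sigma-\tau)\dot v^\pi_\tau+\frac{(\sigma-\tau)^2}{\sigma}(R_\sigma-I)\dot v^\pi_\tau, \tag{1}
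$$
$$
\dot v^\pi_\tau=\gamma P^\pi\dot v^\pi_\tau+\frac{P^\pi v^\pi_\tau-r^\pi}{(1+\tau)^2},\qquad
\|\dot v^\pi_\tau\|_\infty\le\frac1{1+\tau}. \tag{2}
$$
*Moreover, $\min_sv_\tau(s)$ is nondecreasing in $\tau$.*

*Proof.* The resolvent identity $R_\sigma=R_\tau+(\sigma-\tau)R_\sigma LR_\tau$ gives $\dot v^\pi_\tau=R_\tau LR_\tau r^\pi$. Applying the identity twice gives
$$
v^\pi_\sigma=v^\pi_\tau+(\sigma-\tau)\dot v^\pi_\tau+(\sigma-\tau)^2R_\sigma L\dot v^\pi_\tau,
$$
which is (1). Differentiating $v^\pi_\tau=(1-\gamma)r^\pi+\gamma P^\pi v^\pi_\tau$ gives the identity in (2). The norm bound follows because $\|P^\pi v^\pi_\tau-r^\pi\|_\infty\le1$.

Finally, let $\pi$ be optimal at $\tau\ge0$, and let $\sigma>\tau$. Then
$$
v_\sigma\ge v^\pi_\sigma=R_\sigma(I-\tau L)v_\tau=\Bigl(\frac\tau\sigma I+\Bigl(1-\frac\tau\sigma\Bigr)R_\sigma\Bigr)v_\tau,
$$
and the matrix on the right is stochastic. ∎

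**Anchor states.** The following fact is classical.

**Lemma 2.** *Every recurrent class of a stationary policy $\pi$ contains a state $y$, called an anchor, such that $U^\pi_n(y)\ge J^\pi(y)$ for all $n$ and $V^\pi_\gamma(y)\ge J^\pi(y)$ for all $\gamma$.*

*Proof.* On the class, solve the Poisson equation $r^\pi=J^\pi+h-P^\pi h$. Then $nU^\pi_n=nJ^\pi+h-(P^\pi)^nh$, so any maximizer $y$ of $h$ satisfies the first claim. The second follows from the identity
$$
V^\pi_\gamma=(1-\gamma)^2\sum_{n\ge1}n\gamma^{n-1}U^\pi_n, \tag{3}
$$
whose weights sum to one. ∎

**Proof that $\kappa\le\operatorname{rank}(P)$.** We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $d$ be the rank, and choose $d$ rows of $P$ that span a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $\bar p$ is at most their sum, which has total mass $d$.

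## B Analysis of the discounted path (Theorems 1 and 2)

Define the fastest rate of decrease and its integral by
$$
f(\tau)=\max_s\,(-\dot v_\tau(s))^+,\qquad F=\int_0^\infty f(\tau)\,d\tau .
$$

### B.1 Upper bounds in Theorem 1

**Step 1: the fastest-falling state is at a record low.** Fix $c\ge0$ and define
$$
w_\tau=v_\tau+\frac c\tau,\qquad \mathcal B_\tau=\{s:-\dot w_\tau(s)\ge f(\tau)\}.
$$

**Lemma 3.** *If $\tau$ is regular and $s\in\mathcal B_\tau$, then $w_\sigma(s)\ge w_\tau(s)$ for all $0<\sigma\le\tau$.*

*Proof.* Let $\pi$ be optimal near $\tau$. Combine $v_\sigma\ge v^\pi_\sigma$ with (1) and the identity
$$
\frac c\sigma=\frac c\tau+\Bigl(\tau-\sigma+\frac{(\tau-\sigma)^2}\sigma\Bigr)\frac c{\tau^2}.
$$
This gives
$$
w_\sigma(s)-w_\tau(s)\ge(\tau-\sigma)\bigl(-\dot w_\tau(s)\bigr)+\frac{(\tau-\sigma)^2}{\sigma}\bigl(-\dot w_\tau(s)+(R_\sigma\dot v_\tau)(s)\bigr).
$$
Since $R_\sigma$ is stochastic, $R_\sigma\dot v_\tau\ge-f(\tau)$. Both terms are therefore nonnegative. ∎

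Fix $\tau_0\ge0$, with $\tau_0>0$ if $c>0$. Let $\mu_\tau(s)=\min_{\tau_0\le\sigma\le\tau}w_\sigma(s)$. This running minimum is nonincreasing and Lipschitz.

Let $\tau>\tau_0$ be a regular point at which $\mu$ is differentiable, and let $s\in\mathcal B_\tau$. By Lemma 3, the nonnegative function $w(s)-\mu(s)$ vanishes at $\tau$, so its derivative vanishes there too. Hence, for almost every $\tau>\tau_0$,
$$
-\dot\mu_\tau(s)\ge f(\tau)\,\mathbf 1\{s\in\mathcal B_\tau\}\qquad\text{for all }s. \tag{4}
$$

**Step 2: bounds in terms of $S$.** Take $c=0$. Then $\mathcal B_\tau$ is nonempty whenever $f(\tau)>0$. Put
$$
\alpha=\min_sv_{\tau_0}(s),\qquad \beta=\max_sJ^\star(s),\qquad u_s=v_{\tau_0}(s)-\alpha\in[0,1].
$$
Lemma 1 gives $\mu_\infty\ge\alpha$ and $\beta\ge\alpha$. A gain-optimal stationary policy has a recurrent class of gain $\beta$, and the anchor $y$ of that class satisfies $\mu_\infty(y)\ge\beta$. Summing (4) over $s$ and integrating yields
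$$
\int_{\tau_0}^\infty f\le\sum_s\bigl(v_{\tau_0}(s)-\mu_\infty(s)\bigr)\le\sum_su_s-(\beta-\alpha). \tag{5}
$$
Some $u_s$ is zero, so taking $\tau_0=0$ gives $F\le S-1$.

The length of a scalar curve is twice its total decrease plus its net change. By (5), the length of $v(x)$ on $[\tau_0,\infty)$ is at most
$$
2\sum_su_s-2(\beta-\alpha)+(\beta-\alpha-u_x)\le u_x+2\sum_{s\ne x}u_s .
$$
Choose $\tau_0$ to be the first $\tau\ge0$ at which some state other than $x$ minimizes $v_\tau$. Before that time, $v(x)$ equals the minimum and is nondecreasing. If there is no such time, the length is at most $1\le2S-3$. Otherwise $\sum_{s\ne x}u_s\le S-2$, and there are two cases.

- If $\tau_0=0$, then $u_x\le1$.
- If $\tau_0>0$, then $u_x=0$ by continuity, and the length on $[0,\tau_0]$ is at most $1$.

In both cases $\mathsf{Len}(v(x))\le2S-3$.

It follows that the total increase of each coordinate is at most $(2S-3+1)/2=S-1$. Integrating $\|\dot v_\tau\|_\infty\le f(\tau)+\sum_x(\dot v_\tau(x))^+$ gives $\mathsf{Len}(v)\le S^2-1$.

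**Step 3: bounds in terms of $\kappa$.** Take $c=\kappa+1$ and $\tau_0=c^2$. Let $\tau$ be regular with $f(\tau)>0$, let $\pi$ be optimal near $\tau$, and let $s^\circ$ satisfy $\dot v_\tau(s^\circ)=-f(\tau)$. The vector $\dot v_\tau+f(\tau)$ is nonnegative, and (2) gives
$$
\bigl(P^\pi(\dot v_\tau+f(\tau))\bigr)(s^\circ)\le\frac1{\gamma(1+\tau)^2}\le\frac1{\tau^2}.
$$
Outside $\mathcal B_\tau$ this vector exceeds $c/\tau^2$. Markov's inequality therefore yields
$$
\sum_{s\in\mathcal B_\tau}\bar p(s)\ge P^\pi(s^\circ,\mathcal B_\tau)\ge1-\frac1c .
$$
Multiply (4) by $\bar p(s)$, sum over $s$ and integrate. Since $0\le\mu\le1+c/\tau_0$,
$$
\int_{\tau_0}^\infty f\le\frac{\kappa(1+c/\tau_0)}{1-1/c}=\kappa+2 .
$$
By (2), we also have $\int_0^{\tau_0}f\le\log(1+\tau_0)\le2\log(\kappa+2)$. Together with Step 2, this proves
$$
F\le\min\{S-1,\Lambda\}. \tag{6}
$$
Thus $\mathsf{Len}(v(x))\le2F+1\le2\Lambda+1$. Finally, (2) gives
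$$
\|\dot v_\tau\|_\infty\le\sum_s\bar p(s)|\dot v_\tau(s)|+(1+\tau)^{-2},
$$
which integrates to $\mathsf{Len}(v)\le\kappa(2\Lambda+1)+1$. ∎

### B.2 Proof of Theorem 2

Write $W_n=V^\star_{1-1/n}=v_{n-1}$.

**Step 1: bounding the positive part.** We have $U^\star_1=W_1$, and for $n\ge2$,
$$
nU^\star_n=\max_a\{r+(n-1)PU^\star_{n-1}\},\qquad nW_n=\max_a\{r+(n-1)PW_n\}.
$$
Let $e_n=\max_s(U^\star_n-W_n)^+(s)$ and $\phi_n=\int_{n-2}^{n-1}f$. Since $W_{n-1}-W_n\le\phi_n$, we obtain $ne_n\le(n-1)(e_{n-1}+\phi_n)$. Hence $ne_n\le\sum_{k=2}^n(k-1)\phi_k$, and
$$
\sum_n\frac{e_n}n\le\sum_{k\ge2}(k-1)\phi_k\sum_{n\ge k}\frac1{n^2}\le F. \tag{7}
$$

**Step 2: bounding the signed sum.** By (3), $V^\star_\gamma\le(1-\gamma)^2\sum_nn\gamma^{n-1}U^\star_n$. Integrate this over $\tau\in[0,N]$ against the measure $d\tau/(1+\tau)=d\gamma/(1-\gamma)$.

On the right, the coefficient of $U_n^\star$ is at most $\int_0^1n(1-\gamma)\gamma^{n-1}d\gamma\le1/n$. The coefficients with $n>N$ sum to
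$$
\int_0^{N/(N+1)}\gamma^N\Bigl(N+\frac1{1-\gamma}\Bigr)d\gamma\le2 .
$$
On the left, (2) gives $v_\tau\ge(W_n-1/n)^+$ for $\tau\in[n-1,n]$. That interval contributes at least
$$
\frac{W_n-1/n}{n+1}\ge\frac{W_n}n-\frac2{n(n+1)}.
$$
Consequently,
$$
\sum_{n\le N}\frac{W_n(x)-U^\star_n(x)}n\le4. \tag{8}
$$

**Step 3: combining the bounds.** Apply $|u|=2u^+-u$ to $u=U^\star_n(x)-W_n(x)$. By (7) and (8), every partial sum in Theorem 2 is at most $2F+4$. The result follows from (6). ∎

## C Analysis of federated Q-learning (Theorem 3)

**Step 1: error in one epoch.** The step sizes $1/i$ compute sample means. A round of epoch $k$ therefore replaces $Q$ by
$$
Q'=(1-\gamma_k)r+\gamma_k\widehat PV,
$$
where $\widehat P$ is an empirical kernel based on $Mb_k$ fresh samples per pair. All tables stay in $[0,1]$, and
$$
\|Q'-Q^\star_{\gamma_k}\|_\infty\le\gamma_k\|Q-Q^\star_{\gamma_k}\|_\infty+\|(\widehat P-P)V^\star_{\gamma_k}\|_\infty .
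$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta_k$ the last term is at most $\zeta_k\|V^\star_{\gamma_k}\|_{\mathsf{sp}}/n_k$ in all $C_k$ rounds. Since $\gamma_k^{C_k}\le\zeta_k/n_k$, this event implies
$$
\Delta_k:=\|Q_k-Q^\star_{\gamma_k}\|_\infty\le\zeta_k\Bigl(\frac1{n_k}+\|V^\star_{\gamma_k}\|_{\mathsf{sp}}\Bigr)\le2\zeta_k. \tag{9}
$$

**Step 2: convergence and length.** By the Borel–Cantelli lemma, almost surely (9) holds for all large $k$. Hence $V_k\to J^\star$.

With probability at least $1-\delta$, (9) holds for every $k$, and then $\sum_k\Delta_k\le\zeta/2$. Setting $\gamma_0=0$, we also have $Q_0=Q^\star_{\gamma_0}$. Since $\|V_k-V^\star_{\gamma_k}\|_\infty\le\Delta_k$, the triangle inequality gives both length bounds.

**Step 3: weakly communicating MDPs.** By the average-reward Bellman equation, the vectors
$$
J^\star+(1-\gamma)(h^\star-\min h^\star)\quad\text{and}\quad J^\star+(1-\gamma)(h^\star-\max h^\star)
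$$
are, respectively, a supersolution and a subsolution of the discounted Bellman equation. Thus $\|V^\star_\gamma-J^\star\|_\infty\le(1-\gamma)\|h^\star\|_{\mathsf{sp}}$ and $\|Q^\star_\gamma-J^\star\|_\infty\le(1-\gamma)H$.

Now (9) gives $\Delta_k\le2\zeta_kH/n_k$, so $\|Q_k-J^\star\|_\infty\le2H/n_k$. Let $K$ be the first epoch with $n_K\ge2H/\varepsilon$. The sums $\sum_{k\le K}C_k$ and $SA\sum_{k\le K}C_kb_k$ give the stated costs. ∎

## D Lower bounds for value estimation (Theorem 4)

**Step 1: hiding later changes.** An *edit* of size $q\in(0,1)$ replaces specified rows $P(\cdot|s,a)$ by $(1-q)P(\cdot|s,a)+q\mathbf 1_{s'}$, with a specified destination $s'$ for each row.

Our MDPs have an absorbing sink with reward zero, and all actions begin as self-loops. To *kill* an action is to edit it toward the sink. To *open* an action is to edit it toward another state. Under any policy, a killed action is almost surely used only finitely often. Any spare states and actions have reward zero and are never edited.

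A *cascade* is a finite rooted tree with all leaves at depth $D$, a kernel at the root and an edit on each edge. All edges entering depth $d$ use the same size $q_d$. Each node then represents a kernel.

**Lemma 4.** *Fix a learner with reports $Z_t$, a cascade and $\xi>0$. Suppose each kernel $P$ has a set $\mathcal G(P)$ of good reports with $\liminf_t\mathbb P_P(Z_t\in\mathcal G(P))\ge1-\delta$. Then one can choose sizes $q_d$ and times $t_0<\dots<t_D$ so that every node $P$ of depth $d$ satisfies:*

1. *$\mathbb P_P(Z_{t_d}\in\mathcal G(P))\ge1-\delta-\xi$.*
2. *The laws of $Z_{t_d}$ under $P$ and under any descendant of $P$ are within $\xi$ in total variation.*

*Each $q_d$ may also be required to lie below any positive bound that depends on earlier choices.*

*Proof.* Choose $t_0,q_1,t_1,q_2,\dots$ in this order. There are finitely many nodes at depth $d$, so a large $t_d$ gives the first property. Then take $q_{d+1}\le\xi/(DMSAt_d)$. Each row of a descendant is within $\sum_{j>d}q_j\le\xi/(MSAt_d)$ of the corresponding row of $P$ in total variation. Coupling the first $MSAt_d$ samples gives the second property. ∎

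**Step 2: two cascades.** Use the sink and states $1,\dots,S-1$. Each non-sink state has one action, *collect*, with reward $1$. All other rewards are zero. The optimal gain at a state is $1$ if opened actions lead from it to an unkilled collect action, and $0$ otherwise. Both cascades are paths.

- With two actions, kill collect at $1$, open $1\to2$, kill collect at $2$, open $2\to3$, and so on, ending by killing collect at $S-1$. Each of these $D=2S-3$ edits flips $J^\star(1)$.
- With $S$ actions, proceed as follows for $j=1,\dots,S-1$. Open a new action $i\to j$ for $i=1,\dots,j-1$ in increasing order, and then kill collect at $j$. Opening $i\to j$ flips $J^\star(i)$, because until then $i$ could reach only the sink and the states $i,\dots,j-1$. The kill flips $J^\star(j)$. There are $D=\binom S2$ edits.

**Step 3: forcing movement.** For (a), call a report good if it is within $\xi$ of $J^\star$, and apply Lemma 4 with $\delta=0$. Under the final kernel, with probability at least $1-2(D+1)\xi$, every $Z_{t_d}$ is good for the node of depth $d$. The relevant length is then at least $D(1-2\xi)$.

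Mixing the final kernel with a sufficiently small uniform component makes all transition probabilities positive and lowers this probability by at most $\xi$. Taking $\xi$ small proves (a).

For (b), let $I=\lfloor1/(3\varepsilon)\rfloor$. In the first cascade, replace each collect action by $I$ actions with rewards $1/I,2/I,\dots,1$, and kill these one at a time from the top. Each of the $(S-1)I$ kills changes $J^\star(1)$ by $1/I>2\varepsilon$.

Call a report good if it is $\varepsilon$-accurate, and take $\xi=1/24$. Under the final kernel, each kill forces a revision of the first coordinate in its own interval $(t_d,t_{d+1}]$ with probability at least $1-2\delta-4\xi\ge1/3$. Summing over the kills proves (b). ∎

**Lower bounds in Theorem 1.** Apply part (a) to Algorithm 1 with $\delta=1/2$ and $\zeta<1/2$. The events in Theorems 3 and 4(a) must intersect. The two resulting MDPs therefore satisfy $\mathsf{Len}(V^\star(x))\ge2S-3-2\zeta$ and $\mathsf{Len}(V^\star)\ge\binom S2-2\zeta$, respectively. Since $\zeta$ can be arbitrarily small, the claim follows. ∎

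## E Analysis for optimal policy learning (Theorem 5)

### E.1 Upper bound

**Step 1: the learner.** Let $\theta=\varepsilon/6$. At the start, put the $A^S$ stationary deterministic policies in a uniformly random order. In stage $k=1,2,\dots$, draw enough samples that the empirical kernel satisfies
$$
\max_{s,a}\|\widehat P_k(\cdot|s,a)-P(\cdot|s,a)\|_1\le\theta/k
$$
with probability at least $1-\delta/(k(k+1))$. Let $\mathcal E$ be the event that this holds for all $k$, so $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, under any policy, the expectations under $P$ and $\widehat P_k$ of a $[0,1]$-valued function of the first $k$ transitions differ by at most $\theta$.

Let $\widehat U^\pi_j$ be the $j$-step average reward under $\widehat P_j$. For stationary deterministic $\pi$, define
$$
g_k(s,\pi)=\min_{j\le k}\ \theta\bigl\lfloor\widehat U^\pi_j(s)/\theta\bigr\rfloor,\qquad g_k(s)=\max_\pi g_k(s,\pi).
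$$
Let $\pi_{k,s}$ be the first maximizer in the random order.

A *route* is a policy together with a bounded stopping time. For each initial state $x$, the learner stores a route and the law $\nu_x$ of its endpoint, as estimated when the route was adopted. Initially the route stops at once.

In stage $k$, the learner finds by backward induction a route from $x$ of at most $k$ steps that maximizes the expected endpoint value of $g_k$ under $\widehat P_k$. It adopts this route only if that value exceeds $\nu_x^\top g_k+\theta$.

The reported policy follows the stored route from its initial state. On stopping at $s$, it follows $\pi_{k,s}$ forever.

**Step 2: counting switches.** Condition on all samples, which are independent of the random order. For each $s$, the sequence $g_k(s)$ is nonincreasing and takes at most $1+1/\theta$ values.

While $g_k(s)$ stays constant, the set of maximizers can only shrink. When it shrinks from $\Pi$ to $\Pi'$, its first element changes with probability
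$$
1-|\Pi'|/|\Pi|\le\log(|\Pi|/|\Pi'|).
$$
These terms telescope. Hence $\pi_{k,s}$ changes at most $(1+1/\theta)(1+S\log A)$ times in expectation.

For each $x$, the quantity $\nu_x^\top g_k$ lies in $[0,1]$ and rises by more than $\theta$ at each adoption. Its total decrease is at most $\sum_sg_1(s)\le S$. There are therefore at most $(S+1)/\theta$ adoptions. Summing over $s$ and $x$ gives $O(S^2\log A/\varepsilon)$ expected switches.

**Step 3: correctness.** By the monotonicity used in Step 2, all stored objects eventually stop changing. Denote their final values by $g$, $\pi_s$ and $\nu_x$, and assume $\mathcal E$.

For all $j$ we have $U_j^{\pi_s}(s)\ge g(s)-\theta$, so $J^{\pi_s}(s)\ge g(s)-\theta$. The gain of the final policy from $x$ is therefore at least $\nu_x^\top g-2\theta$.

Now take a gain-optimal stationary deterministic policy $\pi^\star$, and choose an anchor in each of its recurrent classes. By Lemma 2, each anchor $y$ has $g(y)\ge J^\star(y)-2\theta$. Consider the route that follows $\pi^\star$ from $x$ until it hits an anchor or reaches time $k$.

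Under $\pi^\star$, an anchor is hit almost surely, and the mean of $J^\star$ at that anchor is $J^\star(x)$. The estimated value of this route is thus at least $J^\star(x)-3\theta-o(1)$ as $k\to\infty$. Since adoptions have ceased, $\nu_x^\top g\ge J^\star(x)-4\theta$. The final gain is at least $J^\star(x)-6\theta=J^\star(x)-\varepsilon$. ∎

### E.2 Lower bound

**Step 1: the cascade.** Put
$$
n=\lfloor S/2\rfloor-1,\qquad I=\lfloor1/(8\varepsilon)\rfloor,\qquad \rho_i=1-4\varepsilon(i-1),
$$
so that $\rho_{I+1}\ge1/2$. Let $\ell$ be the largest integer with $nI2^\ell\le A$. The assumption on $A$ gives $\ell\ge\frac12\log_2A$.

The states are a sink, a start $x$, paying states $y_1,\dots,y_n$, and a corridor $c_1,\dots,c_n$. Write $c_{n+1}=x$. Action $i\in[I]$ at $y_j$ pays $\rho_i$, and all other rewards are zero. Each corridor state has a separate group of $2^\ell$ actions for each pair $(j,i)\in[n]\times[I]$.

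Run the following phase for each pair $(j,i)$ in lexicographic order.

1. If $i=1$, open action $j$ at $x$ toward $y_j$. At each $c_p$, open all actions of group $(j,i)$ toward $c_{p+1}$. These corridor actions are *live* until killed.
2. Let $T$ be the expected travel time from $c_1$ to $y_j$ using live actions and then action $j$ at $x$. Open action $i$ at $y_j$ toward $c_1$, with size $q\le\varepsilon/T$.
3. For each $p\in[n]$, repeat the following $\ell$ times. Split the live actions at $c_p$ into two equal halves, and branch into two children, each of which kills one half.
4. Kill the remaining live actions, and kill action $i$ at $y_j$.

Every root-to-leaf path has $n^2I\ell$ branchings. Throughout item 3, each corridor state keeps a live action. Cycling through $y_j$ and the corridor therefore gives
$$
J^\star(x)\ge\frac{\rho_i}{1+qT}\ge\rho_i-\varepsilon. \tag{10}
$$

**Step 2: no policy is good for both children.** Let $P$ be a branching node in phase $(j,i)$ that splits the live actions at $c_p$, and let $P_1,P_2$ be its children. Run any policy $\pi$ from $x$ in $P$. Let $N_1,N_2$ be the numbers of times it uses the two halves, and let $\bar r$ be the limit superior of its average reward.

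A trajectory in $P_e$ is obtained by independently diverting each use of half $e$ to the sink with a fixed positive probability. By Fatou's lemma,
$$
J^\pi_{P_e}(x)\le\mathbb E\bigl[\bar r\,\mathbf 1\{N_e<\infty\}\bigr],\qquad e=1,2 .
$$
Suppose both counts are finite. Every other action at $c_p$ is killed or is a self-loop, so almost surely $c_p$ is left only finitely often. Each use of action $i$ at $y_j$ moves to $c_1$ with a fixed positive probability, and every return from $c_1$ to $y_j$ passes through $c_p$. Thus that action is almost surely used finitely often.

The paying actions of earlier phases are killed, and later paying states are unreachable. Hence $\bar r\le\rho_{i+1}$ when both counts are finite. When exactly one count is finite, we use $\bar r\le1\le2\rho_{i+1}$. Adding the two bounds gives
$$
J^\pi_{P_1}(x)+J^\pi_{P_2}(x)\le2\rho_{i+1}=2(\rho_i-4\varepsilon).
$$
By (10), no policy is $\varepsilon$-optimal at $x$ in both children.

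**Step 3: counting switches.** Apply Lemma 4 with $\xi=1/24$, calling a policy good if it is $\varepsilon$-optimal at $x$. Choose the true MDP to be a random leaf, using a fair coin at each branching.

Condition on passing through a branching node of depth $d$. By Step 2 and the second property in Lemma 4, $\pi_{t_d}$ is good for the selected child with probability at most $1/2+\xi$. The later report $\pi_{t_{d+1}}$ is good for that child with probability at least $1-\delta-2\xi$. A switch therefore occurs in $(t_d,t_{d+1}]$ with probability at least
$$
\tfrac12-\delta-3\xi\ge\tfrac18 .
$$
These intervals are disjoint. Some leaf thus forces at least $n^2I\ell/8=\Omega(S^2\log A/\varepsilon)$ switches in expectation. ∎
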